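# Number and placement of X-ray views for learning a sparse Besov prior

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how many X-ray images are needed, and from which directions, for learning the sparsity of a wavelet prior. The object is a smoothly cut off planar series of sufficiently regular Daubechies wavelets, with independent Bernoulli–Gaussian coefficients of known variances. Suppose that a fraction $N^{-\beta}$, $0<\beta<1$, of the coefficients at resolution $N$ is nonzero. To any finite set of directions and any noise level we attach an explicit energy $E$. If $N^{2\beta}E$ is small and the signal-to-noise ratio at this resolution is bounded, no method can tell these coefficients from Gaussian ones. If $N^{2\beta}E$ is large and the other scales are not much sparser, the fraction can be estimated up to a constant factor. For $\beta<1/2$ and a signal-to-noise ratio of order one, the least sufficient number of views is of order $N^{(1-2\beta)/3}$, and it is attained by a narrow limited angle scan. Equally spaced views need the larger number $N^{\min(1-2\beta,\,(1-\beta)/2)}$.

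**Keywords:** tomography, wavelets, Besov prior, empirical Bayes, lower bound, experimental design.

**Mathematics Subject Classification:** 65R32, 62C20, 60F05.

## 1 Introduction

In empirical Bayes tomography the radiographs are used twice, first for choosing the prior and then for reconstructing the object. We consider the first step in the plane. The data are

$$m_v=R_{\theta_v}f+\varepsilon W_v,\qquad v=1,\dots,M, \tag{1.1}$$

where $f$ is the attenuation coefficient, $R_\theta f$ is its parallel beam projection, and the $W_v$ are independent white noises.

In the threshold distribution model of (Abramovich, Sapatinas and Silverman, 1998), a wavelet coefficient of $f$ on scale $j$ is Gaussian with probability $\tau_j$ and zero otherwise. For $p<2$, the smoothness of $f$ in the Besov scale $B^s_{p,p}$ depends on the decay of both the variances and the $\tau_j$. See (Bochkina, 2013; Horst, Jahn and Voigtlaender, 2024) for more general results of this kind.

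Vänskä, Lassas and Siltanen (2009) fit this model scale by scale to the wavelet coefficients of X-ray images, using one radiograph or slices from seven views. For two other models they prove a rule that converts the smoothness of an image into smoothness of the object. They leave the threshold model out of this step, because summation along rays does not preserve it. In fact, summation makes sparse coefficients look Gaussian. This raises the question of how much any method can learn about $\tau_j$ from (1.1).

We answer the question for arbitrary directions. Let $N=2^j$, and suppose for this summary that $\tau_j=N^{-\beta}$ with $0<\beta<1$. The wavelets are sufficiently regular, the variances are known, and $f$ is smoothly cut off. In Section 3 we define an energy $E_j$, which is a dyadic sum of fourth powers of the angular distribution of the views.

(a) **Lower bound.** Replacing scale $j$ by Gaussian coefficients changes the law of the data by at most $CL_j^{3/r}N^\beta E_j^{1/2}$ in total variation, whatever the other, independent scales are. Here $L_j$ is one plus the peak signal-to-noise ratio on scale $j$, and $r$ is the regularity of the wavelets (Theorem 4.1).

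(b) **Matching estimator.** If $N^{2\beta}E_j$ is large and the other scales follow the model with $\tau_i\ge2^{-|i-j|}\tau_j$, a fourth moment statistic determines $\tau_j$ up to a constant factor (Theorem 5.1).

(c) **Number of views.** Let $\beta<1/2$, and let the signal-to-noise ratio of one view be of order one on scale $j$. The best scan needs about $N^{(1-2\beta)/3}$ views, placed $1/N$ apart. Equally spaced views need about $N^{\min(1-2\beta,(1-\beta)/2)}$. Up to constants, they are the worst among all $1/N$-separated scans (Corollary 6.1).

At this noise level we also find the limiting minimax error for the Besov smoothness, when the power law for $\tau_j$ is assumed only from resolution $N$ on (Corollary 6.2).

The closest earlier results concern a compound Poisson process observed over long time steps (Duval and Hoffmann, 2011; Duval, 2014). They describe when such increments can no longer be told from Gaussian ones. Their sums are disjoint, which corresponds to one view along a coordinate axis, and the critical value $\beta=1/2$ for a single view is in line with them. With several views the sums overlap, and the effects in (c) come from this overlap.

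Level dependent sparsity parameters are selected from direct observations in (Kekkonen and Tataris, 2026). The number of views needed for *recovering* a sparse image is studied numerically in (Jørgensen and Sidky, 2014). Detecting a nonzero function from its full Radon transform is treated in (Ingster, Sapatinas and Suslina, 2011), and detecting a sparse vector from random Gaussian measurements in (Reeves, Xu and Zadik, 2019). We know of no earlier bound for learning a prior that depends on the geometry of the scan.

The probabilistic tools are proved in Appendix A. The replacement of variables in random order that we use there is due to (Deng and Zhang, 2020); see also (Koike, 2019). Conditioning on the covariance of a Gaussian mixture and using matrix concentration appears in (Eskenazis and Gavalakis, 2023). The fourth power estimates in Sections 3 and 5 use standard devices of harmonic analysis, namely intersections of tubes (Córdoba, 1977) and a Whitney decomposition of pairs of directions (Tao, Vargas and Vega, 1998).

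## 2 Wavelet notation

Write $\hat g(\xi)=\int e^{-\mathrm i x\cdot\xi}g(x)\,dx$ and $\langle x\rangle=(1+|x|^2)^{1/2}$. Fix $\eta>1$ and an integer $r\ge\eta+3$. Let $\psi^1,\psi^2,\psi^3$ be the tensor product detail wavelets built from a Daubechies wavelet with at least $r$ vanishing moments and $r$ continuous derivatives (Daubechies, 1992). Then

$$|\hat\psi^\ell(x)|\le C\Psi(x)^r,\qquad \Psi(x)=\min(|x|,|x|^{-1}). \tag{2.1}$$

The Fourier transforms of the one-dimensional scaling function and wavelet have no zeros in $0<|t|<2\pi$, and the former does not vanish at $0$. Hence

$$\sum_\ell|\hat\psi^\ell(x)|^2\ge c,\qquad 1\le|x|\le2. \tag{2.2}$$

For $\lambda=(j,\ell,k)$ put $\psi_\lambda(x)=2^j\psi^\ell(2^jx-k)$. Let $\Lambda_j$ consist of the indices on scale $j$ for which the support of $\psi_\lambda$ meets $D=\,]0,1[^2$. Fix a real $\chi\in C_c^\infty(D)$ that equals one on some disc. The object is

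$$f=\chi\sum_{j\ge0}\sum_{\lambda\in\Lambda_j}2^{-\eta j}X_\lambda\psi_\lambda,\qquad X_\lambda\sim\tau_j\,\mathcal N(0,1/\tau_j)+(1-\tau_j)\delta_0, \tag{2.3}$$

with independent $X_\lambda$ and $0<\tau_j\le1$. This is the threshold model, parametrized so that the covariance of $f$ does not depend on the $\tau_j$. We say that scale $j$ is *Gaussian* if $\tau_j=1$.

Suppose that $\tau_j=2^{-\beta j}$ for all large $j$, where $0\le\beta\le1$, and let $1\le p<2$. By (Vänskä et al., 2009, Theorem 3.1), applied with $\alpha=\eta-\beta/2$, the series in (2.3) belongs to $B^s_{p,p}(D)$ almost surely if and only if

$$s<s_p:=\eta-1+\beta\Big(\frac1p-\frac12\Big). \tag{2.4}$$

Thus $\beta$ is the part of the Besov smoothness that the covariance does not reveal.

Constants $c,C>0$ may depend on $\eta$, $\chi$, the wavelets, and a fixed exponent $b$ or $\beta$ when one is present. They never depend on the scale, the noise level, or the number and directions of the views. In Theorem 5.1 they do not depend on the $\tau_i$ either.

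For a coefficient vector $\mathbf c$ on scale $i$, put

$$f_{\mathbf c}=\chi\sum_\lambda2^{-\eta i}\mathbf c_\lambda\psi_\lambda,\qquad \hat{\mathbf c}_\ell(x)=\sum_k\mathbf c_{(i,\ell,k)}e^{-\mathrm ik\cdot x},\qquad|\hat{\mathbf c}|^2=\sum_\ell|\hat{\mathbf c}_\ell|^2 .$$

The Cauchy–Schwarz inequality gives $|\widehat{\chi g}|^2\le C|\hat\chi|*|\hat g|^2$. Together with (2.1), this shows that for any measure $\nu\ge0$ on $\mathbb R^2$,

$$\int|\hat f_{\mathbf c}|^2d\nu\le C4^{-\eta i}\int_{\mathbb R^2}|\hat{\mathbf c}(x)|^2\,\Psi(x)^{2r}\,(|\hat\chi|*\nu)(2^ix)\,dx. \tag{2.5}$$

For a matrix $G$ we write $\|G\|_4^4=\sum_{a,a'}|G_{aa'}|^4$. Inequalities between matrices are meant in the sense of quadratic forms. The total variation distance of two laws is $\|\mathbf P-\mathbf Q\|=\sup_U|\mathbf P(U)-\mathbf Q(U)|$.

## 3 Noise model and the energy of a scan

Directions are points $\theta\in\mathbb T=[0,1[$, with the circular distance $\|\theta-\theta'\|$. Put $\omega(\theta)=(\cos\pi\theta,\sin\pi\theta)$, and let $R_\theta f(u)$ be the integral of $f$ over the line $x\cdot\omega(\theta)=u$. Then

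$$\widehat{R_\theta f}(t)=\hat f(t\,\omega(\theta)). \tag{3.1}$$

For $x\neq0$, let $\theta(x)$ be the direction with $x\in\mathbb R\,\omega(\theta(x))$. A *scan* is a finite list $\theta_1,\dots,\theta_M$, in which repetitions are allowed.

The signal-to-noise ratio of one view on scale $j$ is

$$\rho_j=\varepsilon^{-2}4^{-\eta j}.$$

Let $\mathcal D_i$ be the partition of $\mathbb T$ into half-open dyadic arcs of length $2^{-i}$. Let $n_j(\theta)$ be the number of views in the arc of $\mathcal D_j$ that contains $\theta$. Define

$$w_j=\min(1,\rho_jn_j),\qquad d\mu_j=w_j\,d\theta,\qquad h_j=\mu_j(\mathbb T),\qquad L_j=1+\rho_j\max_\theta n_j(\theta).$$

The *energy* of the scan on scale $j$ is

$$E_j=4^j\sum_{i=0}^j2^i\sum_{I\in\mathcal D_i}\mu_j(I)^4. \tag{3.2}$$

The term $i=0$ and the bound $\mu_j(I)\le\min(h_j,2^{-i})$ show that

$$4^jh_j^4\le E_j\le4^{j+1}h_j^3. \tag{3.3}$$

Both main proofs compare the measurement with the following matrices. Fix $j$, and put

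$$\tilde w(\theta)=\sum_{z\in\mathbb Z}\langle z\rangle^{-3}w_j(\theta+z2^{-j}).$$

For $i\ge0$, define the matrix $G_i$ on $\Lambda_i$ by

$$\langle G_i\mathbf c,\mathbf c\rangle=\int_{\mathbb R^2}|\hat{\mathbf c}(x)|^2\langle x\rangle^{-3}\,\tilde w(\theta(x))\,dx.$$

**Lemma 3.1.** *We have $G_i\le CI$, $(G_i)_{\lambda\lambda}\le Ch_j$, and $\|G_i\|_4^4\le C\,8^{|i-j|}E_j$.*

*Proof.* The first claim follows from Parseval's formula, since $\tilde w\le C$ and the periodization of $\langle x\rangle^{-3}$ is bounded.

In polar coordinates $x=t\omega(\theta)$, $t\in\mathbb R$, we have $dx=\pi|t|\,dt\,d\theta$. Also $|t|\langle t\rangle^{-3}\le(1+t^2)^{-1}$, and the Fourier transform of the last function is $\pi e^{-|\cdot|}$. Hence $G_i\le\pi^2G[\tilde w]$, where

$$G[w]_{\lambda\lambda'}=\delta_{\ell\ell'}\int_{\mathbb T}e^{-|(k-k')\cdot\omega(\theta)|}\,w(\theta)\,d\theta .$$

This gives the second claim.

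By Lemma A.1 and the triangle inequality, it remains to bound $\|G[w]\|_4$ uniformly over the translates $w$ of $w_j$. Comparison with an integral gives

$$\sum_{|k|\le C2^i}e^{-|k\cdot\omega(\theta)|-|k\cdot\omega(\theta')|}\le\frac{C}{2^{-i}+\|\theta-\theta'\|}.$$

Indeed, one exponential factor gives the bound $C2^i$, and a linear change of variables gives $C/|\sin\pi(\theta-\theta')|$. Expand the fourth power and keep the two directions that are farthest apart. This gives

$$\|G[w]\|_4^4\le C4^i\int_{\mathbb T^4}\frac{d\mu_j^{\otimes4}}{2^{-i}+\operatorname{diam}},$$

where diam is the diameter of the quadruple. Here we used that the integral is invariant under translation of $w$. Now

$$\frac1{2^{-i}+\operatorname{diam}}\le C2^{|i-j|}\sum_{l=0}^j2^l\,\mathbf 1\{\operatorname{diam}\le2^{-l}\}.$$

A quadruple of diameter at most $2^{-l}$ lies in three consecutive arcs of $\mathcal D_l$. So these quadruples have measure at most $81\sum_{I\in\mathcal D_l}\mu_j(I)^4$, and the third claim follows from (3.2). □

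## 4 Lower bound for the sparsity parameter

**Theorem 4.1.** *Let $0<b<1$ and $2^{-bj}\le\tau_j\le1$. Let $f$ be the sum of scale $j$ of* (2.3) *and an arbitrary random element of $L^2(D)$ that is independent of this scale. Let $\mathbf P$ be the law of the data* (1.1)*, and let $\mathbf Q$ be their law when scale $j$ is made Gaussian. Then for every scan and every $\varepsilon>0$,*

$$\|\mathbf P-\mathbf Q\|\le C\,L_j^{3/r}\,\tau_j^{-1}E_j^{1/2} \tag{4.1}$$

*and*

$$\|\mathbf P-\mathbf Q\|\le C\,(1+\rho_j)^{3/r}\,\tau_j^{-1}\big(M^32^{-j}\big)^{1/2}. \tag{4.2}$$

*Proof.* Adding the same independent variable to two observations does not increase their distance. So we may assume that $f$ consists of scale $j$ alone. Write $N=2^j$ and $\tau=\tau_j$. After division by $\varepsilon$, the data are $AX+W$, where

$$A\mathbf c=\varepsilon^{-1}(R_{\theta_v}f_{\mathbf c})_{v=1}^M.$$

The component of the data orthogonal to the range of $A$ is independent noise, and we discard it. Multiply the rest by $(I+AA^*)^{-1/2}$. Given the set of nonzero coefficients, the result is centred Gaussian with covariance

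$$I+\sum_\lambda\Big(\frac{\mathbf 1\{X_\lambda\ne0\}}{\tau}-1\Big)u_\lambda u_\lambda^T,\qquad u_\lambda=(I+AA^*)^{-1/2}Ae_\lambda .$$

Under $\mathbf Q$ it is standard Gaussian. The Gram matrix of the $u_\lambda$ is $\Pi=A^*(I+AA^*)^{-1}A$. By Lemma A.2,

$$\|\mathbf P-\mathbf Q\|\le4\tau^{-1}\|\Pi\|_4^2+CN^2e^{-1/(10\Gamma)},\qquad\Gamma=\tau^{-1}\max_\lambda\Pi_{\lambda\lambda}. \tag{4.3}$$

We next estimate $A$. Let $\nu$ be the sum of the length measures on the lines $\mathbb R\,\omega(\theta_v)$. The distance of $Nx$ from the line with index $v$ is at least $2N|x|\,\|\theta(x)-\theta_v\|$. Since $\hat\chi$ decays rapidly,

$$(|\hat\chi|*\nu)(Nx)\le C\min(1,|x|)^{-2r}\sum_v\big\langle N\|\theta(x)-\theta_v\|\big\rangle^{-2r}.$$

Therefore (3.1), Plancherel's formula and (2.5) give

$$\|A\mathbf c\|^2\le C\int_{\mathbb R^2}|\hat{\mathbf c}|^2\,\Phi\,dx,\qquad\Phi(x)=\rho_j\langle x\rangle^{-2r}\sum_v\big\langle N\|\theta(x)-\theta_v\|\big\rangle^{-2r}. \tag{4.4}$$

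This holds for all square summable $\mathbf c$ on scale $j$, including those with entries outside $\Lambda_j$. Such entries do not affect $A\mathbf c$, because of the factor $\chi$.

To pass from $A$ to $\Pi$, use the identity

$$\langle\Pi\mathbf c,\mathbf c\rangle=\min_{\mathbf c'}\big(|\mathbf c-\mathbf c'|^2+\|A\mathbf c'\|^2\big).$$

Allowing $\mathbf c'$ to have entries outside $\Lambda_j$ does not change the minimum. Let $\Phi^\#$ be the $2\pi\mathbb Z^2$-periodization of $\Phi$, which is an even function, and choose $\hat{\mathbf c}'_\ell=\hat{\mathbf c}_\ell\mathbf 1\{\Phi^\#\le1\}$. Since $y\mapsto\min(1,y)$ is subadditive, we get

$$\langle\Pi\mathbf c,\mathbf c\rangle\le C\int_{[-\pi,\pi]^2}|\hat{\mathbf c}|^2\min(1,\Phi^\#)\,dx\le C\int_{\mathbb R^2}|\hat{\mathbf c}|^2\min(1,\Phi)\,dx. \tag{4.5}$$

We bound $\min(1,\Phi)$ in two ways. First, grouping the views by the arcs of $\mathcal D_j$ gives

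$$\Phi(x)\le C\sum_{z\in\mathbb Z}\langle x\rangle^{-2r}\langle z\rangle^{-2r}\rho_jn_j(\theta(x)+z/N).$$

For $0\le t\le1$ and $0\le y\le L_j$ we have

$$\min(1,ty)\le\min(1,tL_j)\min(1,y)\le(tL_j)^{3/(2r)}\min(1,y).$$

Hence $\min(1,\Phi(x))\le CL_j^{3/(2r)}\langle x\rangle^{-3}\tilde w(\theta(x))$, and so $\Pi\le CL_j^{3/(2r)}G_j$. Let $\Sigma_1$ be the right side of (4.1) without the constant. Lemmas 3.1 and A.1, together with (3.3), give

$$\tau^{-1}\|\Pi\|_4^2\le C\Sigma_1,\qquad\Gamma^2\le CL_j^{3/r}\frac{h_j^2}{\tau^2}\le\frac{C\Sigma_1}{N\tau}. \tag{4.6}$$

Second, use subadditivity over the views in (4.4), and apply $\min(1,y)\le y^{3/(2r)}$ to each view. Then (4.5) gives

$$\Pi_{\lambda\lambda}\le\bar h:=C\rho_j^{3/(2r)}M/N.$$

Since $0\le\Pi\le I$, we have $\|\Pi\|_4^4\le\bar h^2\operatorname{tr}\Pi^2\le CN^2\bar h^3$. If $\Sigma_2$ is the right side of (4.2) without the constant, then

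$$\tau^{-1}\|\Pi\|_4^2\le C\Sigma_2,\qquad\Gamma^3\le\frac{C\Sigma_2^2}{N^2\tau}. \tag{4.7}$$

Let $\Sigma$ be either $\Sigma_1$ or $\Sigma_2$. We may assume that $\Sigma\le1$. Because $\tau\ge N^{-b}$, both (4.6) and (4.7) give $\Gamma\le C\Sigma^{1/2}N^{-(1-b)/3}$. So the last term of (4.3) is at most $CN^2\Gamma^{6/(1-b)}\le C\Sigma$. □

**Remark.** The bounds remain valid when all the other scales of $f$ are revealed to the observer. They also depend only weakly on the noise. Multiplying the signal-to-noise ratio by $K\ge1$ changes the factors $L_j^{3/r}$ and $(1+\rho_j)^{3/r}$ by at most $K^{3/r}$. The energy does not change with the noise once $\rho_j\ge1$.

## 5 Estimating the sparsity parameter

**Theorem 5.1.** *For every scan, every $\varepsilon>0$ and every $j$ there is a statistic $\hat q$ with the following properties. Its construction uses $\eta$, $\varepsilon$, $\chi$ and the wavelets, but none of the $\tau_i$. Let $2^{-j}\le\tau\le1$, and assume* (2.3) *with*

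$$\tau_i\ge2^{-|i-j|}\tau\qquad\text{for all }i\ge0. \tag{5.1}$$

*Put $\mathcal I=\tau^{-2}E_j$.*

*i) With probability at least $1-C\mathcal I^{-1/4}$,*

$$\frac1{\tau_j}-\frac1{8\tau}\le\hat q\le\frac C\tau .$$

*ii) Assume also that $\tau=\tau_j\le1/2$. Let $\mathbf P$ be the law of the data, and let $\mathbf Q$ be their law after making Gaussian any set of scales that contains $j$. Then*

$$\|\mathbf P-\mathbf Q\|\ge1-C\mathcal I^{-1/4}.$$

*Proof.* By enlarging $C$, we may assume that $\mathcal I\ge1$. We may also assume that $N=2^j$ exceeds a fixed constant, since $\mathcal I\le4N^4$ by (3.3).

*Step 1: reduced data.* Give each view the weight $\gamma_v=w_j(\theta_v)/n_j(\theta_v)\le\rho_j$. The weights of the views in an arc of $\mathcal D_j$ add up to the value of $w_j$ on that arc. Define

$$\nu=\sum_v\gamma_v\sum_{t=N}^{2N-1}\delta_{t\omega(\theta_v)} .$$

All projections of $f$ are supported in $[-\pi,\pi]$. Take the Fourier coefficients of $m_v$ on this interval at the integers $t=N,\dots,2N-1$, and multiply them by $N^\eta\sqrt{\gamma_v/\pi}$. Their real and imaginary parts carry independent noise of variance $\gamma_v/\rho_j\le1$. Add independent noise to raise each variance to one. By (3.1), we obtain a finite-dimensional real vector $\mathcal AX+Z$, where $Z$ is standard Gaussian.

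Let $\mathcal A_i$ be the restriction of $\mathcal A$ to scale $i$. For real $\mathbf c$ on that scale,

$$|\mathcal A_i\mathbf c|^2=\pi^{-1}N^{2\eta}\int|\hat f_{\mathbf c}|^2\,d\nu .$$

*Step 2: upper bounds.* Let $\zeta=2^ix$ and $\Delta=\operatorname{dist}(|\zeta|,[N,2N])$. For each atom of $\nu$,

$$|\zeta-t\omega(\theta_v)|\ge\max\big(\Delta,\ 2N\|\theta(x)-\theta_v\|,\ |\zeta\cdot\omega(\theta_v)-t|\big).$$

The rapid decay of $\hat\chi$ gives, after summing over $t$ and $v$,

$$(|\hat\chi|*\nu)(\zeta)\le C\langle\Delta\rangle^{-2r}\,\tilde w(\theta(x)).$$

Moreover, $\Psi(x)\le C2^{-|i-j|}\langle\Delta\rangle$. For $i\ge j$ this follows from $|\zeta|\le2N+\Delta$. For $i<j$, either $|\zeta|\ge N/2$ and $|x|^{-1}\le2^{1+i-j}$, or $\Delta\ge N/2$ and $\Psi\le1$.

Write $\Psi^{2r}\le C\langle x\rangle^{-3}\Psi^{2r-3}$ in (2.5). Since $2r-3-2\eta\ge3$, we get

$$\mathcal A_i^T\mathcal A_i\le C\,8^{-|i-j|}G_i. \tag{5.2}$$

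In particular, $\|\mathcal A\|\le\sum_i\|\mathcal A_i\|\le C$ by Lemma 3.1. Hence $\Pi=\mathcal A^T(I+\mathcal A\mathcal A^T)^{-1}\mathcal A$ satisfies

$$c\,\mathcal A^T\mathcal A\le\Pi\le\mathcal A^T\mathcal A. \tag{5.3}$$

Let $\Pi_i$ be the block of $\Pi$ on $\Lambda_i\times\Lambda_i$. By (5.2), (5.3) and Lemmas 3.1 and A.1,

$$\Pi_{\lambda\lambda}\le C8^{-|i-j|}h_j\quad(\lambda\in\Lambda_i),\qquad\|\Pi_i\|_4^2\le C2^{-4|i-j|}E_j^{1/2}. \tag{5.4}$$

*Step 3: lower bound.* We claim that

$$\|\Pi_j\|_4^4\ge cE_j. \tag{5.5}$$

Choose a square $\mathcal K\subset\mathbb Z^2$ of $n\times n$ points, with $cN\le n\le N$, so that $\chi\psi_{(j,\ell,k)}=\psi_{(j,\ell,k)}$ for all $k\in\mathcal K$ and all $\ell$. For each $\ell$, the corresponding block of $\mathcal A^T\mathcal A$ has the entries

$$\pi^{-1}N^{-2}\operatorname{Re}\int|\hat\psi^\ell(\xi/N)|^2e^{\mathrm i(k-k')\cdot\xi/N}\,d\nu(\xi).$$

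Define the nonnegative Hermitian matrix

$$H_{kk'}=N^{-2}\int e^{\mathrm i(k-k')\cdot\xi/N}d\nu(\xi),\qquad k,k'\in\mathcal K.$$

By (2.2), the sum of the three blocks is at least $c\operatorname{Re}H\ge(c/2)H$. So (5.3) and Lemma A.1 give $\|\Pi_j\|_4\ge c\|H\|_4$. With $\nu_2=\nu*\nu$,

$$\|H\|_4^4=N^{-8}\iint\Big|\sum_{k\in\mathcal K}e^{\mathrm ik\cdot(\xi-\xi')/N}\Big|^2d\nu_2(\xi)\,d\nu_2(\xi')\ge cN^{-4}\sum_U\nu_2(U)^2. \tag{5.6}$$

Here $U$ runs over the half-open unit lattice squares. We used that the inner sum has modulus at least $n^2\cos1$ when $\xi$ and $\xi'$ lie in the same square.

For $I\in\mathcal D_i$, $i\le j$, let $\nu_I$ be the part of $\nu$ that comes from the views in $I$. Its mass is $N^2\mu_j(I)$. Let $I'$ and $I''$ be the halves of $I$. Two distinct arcs of $\mathcal D_j$ have a unique smallest common dyadic ancestor, so

$$\nu_2\ge\sum_{I\in\mathcal D_j}\nu_I*\nu_I+\sum_{i<j}\sum_{I\in\mathcal D_i}\nu_{I'}*\nu_{I''}.$$

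A term with $I\in\mathcal D_i$ is carried by a rectangle of size $CN\times CN2^{-i}$, which meets at most $CN^22^{-i}$ of the squares $U$. All terms are nonnegative, so their contributions to $\sum_U\nu_2(U)^2$ can be added. Applying the Cauchy–Schwarz inequality to each term, we get from (5.6) that

$$\|H\|_4^4\ge cN^2\Big(e_j+\sum_{i<j}e_i'\Big),$$

where

$$e_i=2^i\sum_{I\in\mathcal D_i}\mu_j(I)^4,\qquad e_i'=2^i\sum_{I\in\mathcal D_i}\mu_j(I')^2\mu_j(I'')^2 .$$

The inequality $(x+y)^4\le\frac32(x^4+y^4)+22x^2y^2$ gives $e_i\le\frac34e_{i+1}+22e_i'$. Summing over $i<j$, we obtain

$$\frac14\sum_{i\le j}e_i\le e_j+22\sum_{i<j}e_i'.$$

Since $E_j=N^2\sum_{i\le j}e_i$, this proves (5.5).

*Step 4: the statistic.* Let $y=\mathcal A^T(I+\mathcal A\mathcal A^T)^{-1}(\mathcal AX+Z)$, and define

$$S=\sum_{\lambda\in\Lambda_j}\big(y_\lambda^4-6\Pi_{\lambda\lambda}y_\lambda^2+3\Pi_{\lambda\lambda}^2\big),\qquad\hat q=1+\frac{\mathbb E(S\mid\text{data})}{3\|\Pi_j\|_4^4}.$$

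The conditional expectation only averages over the noise added in Step 1. It preserves the mean and does not increase the variance.

The vector $y$ consists of the wavelet coordinates of the orthogonal projection of $(X,Z)$ onto the row space of $[\mathcal A\ \ I]$. The wavelet block of this projection is $\Pi$. So Lemma A.3 applies, with $K\le C\max(1,h_j/\tau)$ by (5.1) and (5.4). It gives

$$\mathbb E\hat q=1+\sum_i\Big(\frac1{\tau_i}-1\Big)k_i,\qquad k_i=\|\Pi_j\|_4^{-4}\sum_{\lambda\in\Lambda_j,\ \lambda'\in\Lambda_i}\Pi_{\lambda\lambda'}^4. \tag{5.7}$$

Here $k_i\ge0$ and $k_j=1$. The matrix $(\Pi_{\lambda\lambda'}^4)$ is nonnegative definite, so the Cauchy–Schwarz inequality, (5.4) and (5.5) give

$$k_i\le\|\Pi_i\|_4^2/\|\Pi_j\|_4^2\le C2^{-4|i-j|}.$$

Hence $1/\tau_j\le\mathbb E\hat q\le C/\tau$.

By (3.3), $(h_j/\tau)^4\le\mathcal I/(N\tau)^2\le\mathcal I$. Lemma A.3 and (5.5) now give $\operatorname{var}\hat q\le C\mathcal I^{3/4}/E_j$. By Chebyshev's inequality,

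$$\mathbb P\Big(|\hat q-\mathbb E\hat q|>\frac1{8\tau}\Big)\le C\mathcal I^{-1/4}. \tag{5.8}$$

This proves i).

For ii), note that (5.1), and hence (5.8), also holds under $\mathbf Q$. By (5.7), the two means of $\hat q$ differ by at least $1/\tau-1\ge1/(2\tau)$. Comparing $\hat q$ with their midpoint gives the claim. □

## 6 Examples

In this section $N=2^J$, $1\le M\le N$, and $\rho=\rho_J\ge1$. We compare the *narrow scan* $\theta_v=(v-1)/N$ with the *equally spaced scan* $\theta_v=(v-1)/M$.

### 6.1 Number of views

Every scan has $h_j\le M2^{-j}$, so $E_J\le4M^3/N$ by (3.3). The narrow scan has $w_J=1$ on $[0,M/N[$. The largest dyadic arc in this interval gives

$$E_J\ge M^3/(8N). \tag{6.1}$$

If the views are at least $1/N$ apart, the terms $i=J$ and $i=0$ of (3.2) give

$$E_J\ge\max\big(M/N,\ M^4/N^2\big). \tag{6.2}$$

For the equally spaced scan, an arc of $\mathcal D_i$ contains at most $M2^{-i}+1$ views. So for $j\ge J$ we have $L_j\le1+\rho$ and

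$$E_j\le4^{-j}\sum_{i\le j}2^iM(M2^{-i}+1)^3\le C\big(M2^{-j}+M^44^{-j}\big). \tag{6.3}$$

**Corollary 6.1.** *Let $0<\beta<1/2$ and $\beta J\ge1$. Let $\mathbf P$ be the law of the data under* (2.3)*, with $\tau_j=2^{-\beta j}$ for $j\ge J$ and $\tau_i\ge\tau_J$ for $i<J$. Let $\mathbf Q$ be their law when all scales $j\ge J$ are made Gaussian. Put*

$$\mathcal I_{\rm best}=N^{2\beta-1}M^3,\qquad\mathcal I_{\rm even}=N^{2\beta-1}M+N^{2\beta-2}M^4 .$$

*i) Every scan with $M$ views satisfies $\|\mathbf P-\mathbf Q\|\le C\rho^{3/r}\mathcal I_{\rm best}^{1/2}$. The narrow scan satisfies $\|\mathbf P-\mathbf Q\|\ge1-C\mathcal I_{\rm best}^{-1/4}$.*

*ii) The equally spaced scan satisfies $\|\mathbf P-\mathbf Q\|\le C\rho^{3/r}\mathcal I_{\rm even}^{1/2}$. Every $1/N$-separated scan satisfies $\|\mathbf P-\mathbf Q\|\ge1-C\mathcal I_{\rm even}^{-1/4}$.*

*Proof.* The lower bounds follow from Theorem 5.1 ii), (6.1) and (6.2).

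For the upper bounds, make the scales $J,J+1,\dots$ Gaussian one at a time. Use (4.2) at each step for i), and use (4.1) with (6.3) for ii). The resulting series are geometric, because $\beta<1/2$.

It remains to check that the intermediate laws converge to $\mathbf Q$. The intermediate objects can be coupled with the final one so that the difference tends to zero in $L^2(D)$ in mean square, since $\eta>1$. Shifting a white noise by $g$ changes its law by at most $\|g\|_{L^2}$ in total variation. This gives the convergence. □

The two objects in Corollary 6.1 have the same coarse scales and the same covariance. By (2.4), their smoothness parameters differ by $\beta(1/p-1/2)$. For bounded $\rho$, the number of views at which they become distinguishable has the following order.

| Sparsity | Best scan (narrow) | Equally spaced scan |
|---|---|---|
| $0<\beta\le1/3$ | $N^{(1-2\beta)/3}$ | $N^{(1-\beta)/2}$ |
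| $1/3\le\beta<1/2$ | $N^{(1-2\beta)/3}$ | $N^{1-2\beta}$ |
| $1/2<\beta\le1$ | $1$ | $1$ |

The last row follows from Theorem 5.1 ii) and (6.2) with $M=1$.

The term $M/N$ in (6.2) is, up to a constant, $M$ times the energy of a single view. The term $M^4/N^2$ comes from quadruples of different views, and it dominates when $M>N^{1/3}$. Thus for $\beta\ge1/3$ the threshold for equally spaced views is the one obtained by adding up the energies of the separate images. For $\beta<1/3$, and for the narrow scan, it is lower.

### 6.2 Effect on the smoothness parameter

Let $\mathcal M_J$ be the class of models (2.3) such that $\tau_j=2^{-\beta j}$ for all $j\ge J$, with some $\beta\in[0,1]$, and $\tau_i\ge\tau_J$ for $i<J$. For a given scan, the minimax error for the smoothness (2.4) is

$$\mathcal R_J=\inf_{\hat s}\ \sup_{\mathcal M_J}\ \mathbb E\,|\hat s-s_p|,$$

where the infimum is over all estimators.

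**Corollary 6.2.** *Let $1\le p<2$, $\varepsilon=N^{-\eta}$ and $M=\lfloor N^a\rfloor$, where $0\le a\le1$. Then*

$$\lim_{J\to\infty}\mathcal R_J=\frac{\beta_*}2\Big(\frac1p-\frac12\Big),$$

*where*

$$\beta_*=\frac{(1-3a)_+}2\quad\text{for the narrow scan},\qquad\beta_*=\min\Big(\frac{1-a}2,\ 1-2a\Big)_+\quad\text{for the equally spaced scan}.$$

*No sequence of scans with $M$ views has a lower limit smaller than the value for the narrow scan.*

*Proof.* By (2.4), it suffices to consider the estimation of $\beta$.

Let $0<\beta<\beta_*$, and take the scales $i<J$ Gaussian. Both models in Corollary 6.1 then belong to $\mathcal M_J$, and $\|\mathbf P-\mathbf Q\|\to0$. Every estimator has mean error at least $\frac\beta2(1-\|\mathbf P-\mathbf Q\|)$ in one of them. Letting $\beta\to\beta_*$ gives the lower bounds, including the last claim.

For the upper bounds, (6.1) and (6.2) give $E_J\ge cN^{-2\beta_*}$. Fix a small $\delta>0$. Take $\hat q$ on scale $J$, and let $\hat\beta$ be $J^{-1}\log_2\max(\hat q,1)$, truncated at $1$. Apply Theorem 5.1 i) with $\tau=N^{-\max(\beta,\beta_*+\delta)}$, for which $\mathcal I\ge cN^{2\delta}$. With probability tending to one, uniformly over $\mathcal M_J$,

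$$|\hat\beta-\beta|\le C/J\quad\text{if }\beta\ge\beta_*+\delta,\qquad\hat\beta\le\beta_*+\delta+C/J\quad\text{otherwise}.$$

Report $\hat\beta$ if it exceeds $\beta_*+2\delta$, and report $\beta_*/2$ if it does not. The mean error is then at most $\beta_*/2+2\delta+o(1)$. Finally, let $\delta\to0$. □

Hence the error tends to zero for the best scan exactly when $a\ge1/3$, and for equally spaced views exactly when $a\ge1/2$. With one view or with seven, the lower bound for $a=0$ applies, and the error cannot be brought below $\frac14(\frac1p-\frac12)$ in the limit.

## 7 Conclusions

We have bounded what any empirical Bayes method can learn about the threshold model from planar X-ray data. In the range $\tau_j\ge2^{-bj}$, $b<1$, the relevant quantity on scale $j$ is $\tau_j^{-2}E_j$. The criterion is sharp up to constants when the peak signal-to-noise ratio is bounded and the other scales satisfy (5.1) with $\tau=\tau_j$. For larger ratios, Theorems 4.1 and 5.1 differ by the factor $L_j^{3/r}$, and we have not determined the best power.

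The criterion favours views that are clustered at the angular resolution of the scale under study. A scan that spreads its views evenly is therefore a poor one for learning the sparsity.

The results concern the information carried by a given scale or by all scales beyond it. If the power law for $\tau_j$ is postulated on every scale, then $\beta$ may still be extrapolated from the coarse scales. In that case Theorem 4.1 tells on which scales the data cannot check the postulate.

## A On linear images of sparse random vectors

**Lemma A.1.** *If $0\le G\le G'$ are Hermitian matrices, then $\|G\|_4\le\|G'\|_4$.*

*Proof.* The number $\|G\|_4^4$ is the quadratic form of the entrywise product $G\circ G\circ\bar G\circ\bar G$ at the vector $(1,\dots,1)$. By the Schur product theorem, this form does not decrease when the factors are replaced by $G'$ or $\bar G'$ one at a time. □

We use the matrix Freedman inequality (Tropp, 2011) in the following form. Let $Y_k$ be a martingale of symmetric matrices of dimension at most $d$, with $Y_0=0$. Assume that its increments have norm at most $R$, and that its predictable quadratic variation is at most $\sigma^2I$. Then

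$$\mathbb P\big(\lambda_{\max}(Y_k)\ge t\text{ for some }k\big)\le d\exp\Big(-\frac{t^2/2}{\sigma^2+Rt/3}\Big). \tag{A.1}$$

**Lemma A.2.** *Let $u_1,\dots,u_d$ be vectors in a Euclidean space of dimension at most $d$, with $\sum u_\lambda u_\lambda^T<I$ and with Gram matrix $\Pi$. Let $\xi_\lambda=B_\lambda/\tau-1$, where the $B_\lambda$ are independent Bernoulli variables with mean $\tau$. Let $\mathbf P$ be the mixture of the laws $\mathcal N(0,I+\sum\xi_\lambda u_\lambda u_\lambda^T)$. Then*

$$\|\mathbf P-\mathcal N(0,I)\|\le4\tau^{-1}\|\Pi\|_4^2+2d\,e^{-1/(10\Gamma)},\qquad\Gamma=\tau^{-1}\max_\lambda|u_\lambda|^2 .$$

*Proof.* If $\Gamma>1/4$, the right side exceeds one. So let $\Gamma\le1/4$. Note that $\mathbb E\xi_\lambda=0$, $|\xi_\lambda|\le1/\tau$ and $\mathbb E\xi_\lambda^2\le1/\tau$. Denote the density of $\mathcal N(0,V)$ by $\varphi_V$.

Order the indices by an independent uniform random permutation. Let $V_k$ be $I$ plus the first $k$ terms $\xi_\lambda u_\lambda u_\lambda^T$, and let $\mathcal U_k$ be the set of the $d-k$ unused indices. Let $k_*$ be the first $k$ for which $V_k\ge I/2$ fails. Given the permutation, (A.1) applies to $I-V_k$ with $R=\sigma^2=\Gamma$ and $t=1/2$. Hence

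$$\mathbb P(k_*\le d)\le d\,e^{-1/(10\Gamma)}.$$

Put $p_k=\mathbb E\varphi_{V_{\min(k,k_*)}}$. Then $p_0=\varphi_I$, and the distance of $p_d$ from $\mathbf P$ is at most $\mathbb P(k_*\le d)$.

Given the first $k$ steps, the next index is uniform on $\mathcal U_k$. Therefore

$$p_{k+1}-p_k=\mathbb E\Big[\mathbf 1\{k<k_*\}\frac{\varphi_{V_k}}{d-k}\sum_{\lambda\in\mathcal U_k}F_\lambda\Big],\qquad F_\lambda=\frac{\mathbb E_\xi\,\varphi_{V_k+\xi u_\lambda u_\lambda^T}}{\varphi_{V_k}}-1 ,$$

where $\xi$ is a new copy of $\xi_\lambda$.

For symmetric matrices $B,B'$ of norm less than one, Gaussian integration gives $\int\varphi_{I+B}\varphi_{I+B'}/\varphi_I=\det(I-BB')^{-1/2}$. On the event $k<k_*$ we apply this after the change of variables $V_k^{-1/2}$, and get

$$\int F_\lambda F_{\lambda'}\,\varphi_{V_k}=\mathbb E_{\xi,\xi'}\big(1-\xi\xi'g_{\lambda\lambda'}^2\big)^{-1/2}-1,\qquad g_{\lambda\lambda'}=\langle u_\lambda,V_k^{-1}u_{\lambda'}\rangle .$$

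Here $\xi$ and $\xi'$ are independent, also when $\lambda=\lambda'$. We have $|\xi\xi'|g_{\lambda\lambda'}^2\le4\Gamma^2\le1/4$, and $(1-x)^{-1/2}\le1+x/2+x^2$ for $|x|\le1/4$. The linear term has mean zero, so the integral is at most $\tau^{-2}g_{\lambda\lambda'}^4$.

Since $V_k^{-1}\le2I$, the matrix $(g_{\lambda\lambda'})$ is at most $2\Pi$. By Lemma A.1, applied to the blocks indexed by $\mathcal U_k$,

$$\int\Big(\sum_{\lambda\in\mathcal U_k}F_\lambda\Big)^2\varphi_{V_k}\le16\tau^{-2}\sum_{\lambda,\lambda'\in\mathcal U_k}\Pi_{\lambda\lambda'}^4 .$$

A given pair lies in $\mathcal U_k$ with probability at most $(d-k)/d$. So the Cauchy–Schwarz inequality gives

$$\|p_{k+1}-p_k\|_{L^1}\le\frac{4\tau^{-1}\|\Pi\|_4^2}{\sqrt{d(d-k)}} .$$

The sum over $0\le k<d$ is at most $8\tau^{-1}\|\Pi\|_4^2$. The total variation distance is half of the $L^1$ distance, and the claim follows. □

**Lemma A.3.** *Let $x_a\sim\tau_a\mathcal N(0,1/\tau_a)+(1-\tau_a)\delta_0$, $a=1,2,\dots$, be independent. Let $\Pi$ be an orthogonal projection of $\ell^2$ with $\Pi_{aa}/\tau_a\le K$ for all $a$, where $K\ge1$. For a finite index set $F$, put*

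$$y_\lambda=\sum_a\Pi_{\lambda a}x_a,\qquad S=\sum_{\lambda\in F}\big(y_\lambda^4-6\Pi_{\lambda\lambda}y_\lambda^2+3\Pi_{\lambda\lambda}^2\big).$$

*Then, with an absolute constant $C$,*

$$\mathbb ES=3\sum_{\lambda\in F}\sum_a\Big(\frac1{\tau_a}-1\Big)\Pi_{\lambda a}^4,\qquad\operatorname{var}S\le CK^3\sum_{\lambda,\lambda'\in F}\Pi_{\lambda\lambda'}^4 .$$

*Proof.* We have $\mathbb Ex_a^{2n}=(2n-1)!!\,\tau_a^{1-n}$ and $\Pi_{\lambda a}^2\le\Pi_{aa}$. By Rosenthal's inequality, the series for $y_\lambda$ therefore converges in $L^8$. So the computation below may be done for finite partial sums and then passed to the limit.

Let $v_a$ be the columns of $\Pi$, and put $T=\sum_{\lambda\in F}v_\lambda^{\otimes4}$. Then $\|T\|^2=\sum_{\lambda,\lambda'\in F}\Pi_{\lambda\lambda'}^4$. Let $H_n$ be the monic Hermite polynomials of the standard Gaussian law. Their addition formula gives

$$S=\sum_{a_1,\dots,a_4}T_{a_1a_2a_3a_4}\prod_aH_{n_a}(x_a),$$

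where $n_a$ is the number of times that $a$ occurs among $a_1,\dots,a_4$. Here $\mathbb EH_n(x_a)=0$ for $n=1,2,3$, and $\mathbb EH_4(x_a)=3(1/\tau_a-1)$. This gives the mean.

For the variance, subtract the mean and split the sum according to which of the four indices coincide. Consider one pattern, with $q$ distinct indices of multiplicities $n_1,\dots,n_q$. Terms with different sets of indices are orthogonal, each set occurs at most $q!$ times, and $\operatorname{var}H_n(x_a)\le C\tau_a^{1-n}$. Since $T$ lies in the range of $\Pi^{\otimes4}$, the variance of this part is at most

$$C\sum_{a_1,\dots,a_q}\ \prod_{l=1}^q\tau_{a_l}^{1-n_l}\ \big\langle T,\ v_{a_1}^{\otimes n_1}\otimes\dots\otimes v_{a_q}^{\otimes n_q}\big\rangle^2 .$$

Now $v_av_a^T\le\Pi_{aa}I$ and $\sum_av_av_a^T=\Pi\le I$. Hence

$$\sum_a\tau_a^{1-n}(v_av_a^T)^{\otimes n}\le K^{n-1}I.$$

Taking the tensor product of these inequalities for $n=n_1,\dots,n_q$ bounds the variance of the part by $CK^{4-q}\|T\|^2\le CK^3\|T\|^2$. There are 15 patterns, and the claim follows. □

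## References

Abramovich, F., Sapatinas, T. and Silverman, B. W. 1998. Wavelet thresholding via a Bayesian approach, *J. Roy. Statist. Soc. B* **60**: 725–749.

Bochkina, N. 2013. Besov regularity of functions with sparse random wavelet coefficients, arXiv:1310.3720.

Córdoba, A. 1977. The Kakeya maximal function and the spherical summation multipliers, *Amer. J. Math.* **99**: 1–22.

Daubechies, I. 1992. *Ten Lectures on Wavelets*, SIAM.

Deng, H. and Zhang, C.-H. 2020. Beyond Gaussian approximation: bootstrap for maxima of sums of independent random vectors, *Ann. Statist.* **48**: 3643–3671.

Duval, C. 2014. When is it no longer possible to estimate a compound Poisson process?, *Electron. J. Stat.* **8**: 274–301.

Duval, C. and Hoffmann, M. 2011. Statistical inference across time scales, *Electron. J. Stat.* **5**: 2004–2030.

Eskenazis, A. and Gavalakis, L. 2023. On the entropy and information of Gaussian mixtures, arXiv:2308.15997.

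Horst, A., Jahn, T. and Voigtlaender, F. 2024. Besov regularity of random wavelet series, arXiv:2411.18155.

Ingster, Yu. I., Sapatinas, T. and Suslina, I. A. 2011. Minimax nonparametric testing in a problem related to the Radon transform, arXiv:1103.3442.

Jørgensen, J. S. and Sidky, E. Y. 2014. How little data is enough? Phase-diagram analysis of sparsity-regularized X-ray CT, arXiv:1412.6833.

Kekkonen, H. and Tataris, A. 2026. Random tree Besov priors: data-driven regularisation parameter selection, arXiv:2601.12957.

Koike, Y. 2019. High-dimensional central limit theorems for homogeneous sums, arXiv:1902.03809.

Reeves, G., Xu, J. and Zadik, I. 2019. The all-or-nothing phenomenon in sparse linear regression, *Proc. Mach. Learn. Res.* **99**: 2652–2663.

Tao, T., Vargas, A. and Vega, L. 1998. A bilinear approach to the restriction and Kakeya conjectures, *J. Amer. Math. Soc.* **11**: 967–1000.

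Tropp, J. A. 2011. Freedman's inequality for matrix martingales, *Electron. Commun. Probab.* **16**: 262–270.

Vänskä, S., Lassas, M. and Siltanen, S. 2009. Statistical X-ray tomography using empirical Besov priors, *Int. J. Tomogr. Stat.* **11**: 3–32.
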